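# A SHORT PROOF THAT THE QUASI SLATER CONDITION IMPLIES THE FM QUALIFICATION FOR UPPER SEMICONTINUOUS SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finite-valued convex inequalities on $\mathbb{R}^n$, indexed by a compact metric space, together with a closed convex constraint set $C$. Li, Zhao and Hu proved that such a system is Farkas-Minkowski (FM) if it has a $C$-quasi Slater point in the relative interior of $C$ and the constraints are upper semicontinuous in the index at each point of the affine hull of $C$. We give a one-page proof, based on an explicit formula for the characteristic cone. It uses one separating hyperplane and the compactness of the convex hull of a compact set. It needs upper semicontinuity only at the points of $C$, and $C$ need not be closed. An application to Lagrangian duality is included.

**Key words.** Quasi Slater condition, FM qualification, characteristic cone, semi-infinite programming, strong Lagrangian duality.

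**AMS subject classifications.** Primary, 90C34, 90C25; Secondary, 52A20, 90C46

## 1. Introduction

Convex semi-infinite programming deals with the inequality system

$$x\in C;\quad f_i(x)\le 0\quad\text{for each } i\in I, \tag{1.1}$$

and with the associated problem

$$\text{Minimize } f(x)\quad\text{subject to (1.1)}. \tag{1.2}$$

Here $C\subseteq\mathbb{R}^n$ is a nonempty convex set, $I$ is a nonempty and possibly infinite index set, each $f_i:\mathbb{R}^n\to\mathbb{R}$ is convex, and $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is proper and convex.

Much of the duality theory for (1.2) rests on the Farkas-Minkowski (FM) qualification, which asks that the characteristic cone of (1.1) be closed. It goes back to Charnes, Cooper and Kortanek [2] for linear systems, and Dinh et al. [3] studied it for convex ones. A linear system with a compact set of coefficients and a Slater point is FM, because a compact set whose convex hull misses the origin generates a closed convex cone; see [1, 6, 7] and the proof of [11, Proposition 3.9]. Duffin, Jeroslow and Karlovitz [5] characterized the sets that generate a closed cone. Related compactness arguments for convex systems were given by Jeroslow [8] and by Jeyakumar and Li [9].

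Li, Zhao and Hu [10] introduced the $C$-quasi Slater condition, which permits infinitely many active affine constraints. Their main result [10, Theorem 3.10] says that this condition, imposed on $\operatorname{ri}C$, implies the FM qualification when $C$ is closed, $\sup_i f_i$ is finite, $I$ is a compact metric space, and $i\mapsto f_i(x)$ is upper semicontinuous for each $x\in\operatorname{aff}C$. The classical argument does not apply directly: the generating sets $\operatorname{epi}f_i^*$ are unbounded, the inactive indices need not form a compact set, and there may be no Slater point.

The proof in [10], the only one known to us, has three stages. The Slater case is treated by a sequential argument based on the coercivity of the conjugate of $\sup_i f_i$. The active subsystem is treated by restricting to a subspace and projecting. The inactive subsystem is then replaced by an upper semicontinuous envelope over the closure of its index set, and the pieces are joined by the calculus of conjugate epigraphs.

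Our purpose is to replace these three stages by one short argument. After moving the quasi Slater point to the origin, we show that the characteristic cone is generated by $M\times\{0\}$ and $B\times\{1\}$, where $M$ is the cone that the quasi Slater condition assumes closed and $B$ is an explicit compact set. Closedness is then immediate. The Slater case becomes a corollary, and no envelope, coercivity estimate or dual description of the solution set is needed.

The plan of finding compact generators comes from the classical work cited above. Bounding multipliers by evaluation at a Slater point is also standard, and is used in [10]. Our contribution is the choice of $B$ in (3.2), which handles the set $C$, the inactive constraints and all their limits at once.

Section 2 fixes the notation and proves a separation lemma. Section 3 contains the main theorem, and Section 4 applies it to problem (1.2).

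## 2. Notations and preliminary results

For $D\subseteq\mathbb{R}^n$, we write $\operatorname{ri}D$, $\operatorname{cl}D$, $\operatorname{co}D$, $\operatorname{aff}D$ and $\operatorname{span}D$ for its relative interior, closure, convex hull, affine hull and linear hull. The smallest convex cone containing $D\cup\{0\}$ is $\operatorname{cone}D$. The indicator function $\delta_D$ equals $0$ on $D$ and $+\infty$ elsewhere. The orthogonal complement of a subspace $Z$ is $Z^\perp$, and $\sup\emptyset=-\infty$.

The conjugate of a proper function $h$ is $h^*(u):=\sup_x\{\langle u,x\rangle-h(x)\}$. Its epigraph is therefore described by

$$(u,\alpha)\in\operatorname{epi}h^*\iff \langle u,x\rangle\le\alpha+h(x)\quad\text{for all }x\in\mathbb{R}^n. \tag{2.1}$$

The main proof relies on two textbook facts in finite dimensions. Disjoint nonempty convex sets can be separated by a hyperplane [12, Theorem 11.3], and the convex hull of a compact set is compact [12, Theorem 17.2]. The first enters only through the following case of the well-known sandwich theorem.

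**Lemma 2.1.** *Let $g:\mathbb{R}^n\to\mathbb{R}$ be convex and let $t\ge0$. If $\langle u,x\rangle\le\alpha+t\,g(x)$ for all $x\in C$, then $(u,\alpha)\in\operatorname{epi}\delta_C^*+\operatorname{cone}(\operatorname{epi}g^*)$.*

*Proof.* For $t=0$ this is (2.1). Otherwise, dividing by $t$, we may take $t=1$. The convex sets $\{(x,r):r>g(x)\}$ and $\{(x,\langle u,x\rangle-\alpha):x\in C\}$ are disjoint, so a hyperplane separates them. Since $g$ is finite everywhere, the hyperplane is not vertical. It is thus the graph of a function $\langle v,\cdot\rangle-\beta$, lying below the first set and above the second. By (2.1), $(v,\beta)\in\operatorname{epi}g^*$ and $(u-v,\alpha-\beta)\in\operatorname{epi}\delta_C^*$. □

## 3. The quasi Slater and FM qualifications

Put $F(x):=\sup_{i\in I}f_i(x)$ and $I(x):=\{i\in I:f_i(x)=0\}$. The following notions are those of [10].

**Definition 3.1.** *Let $D\subseteq\mathbb{R}^n$. The system $\{f_i:i\in I\}$ satisfies*

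(a) *the Slater condition on $D$ if $F(x_0)<0$ for some $x_0\in D$;*

(b) *the $C$-quasi Slater condition on $D$ if, for some $x_0\in D$, one has $\sup_{i\notin I(x_0)}f_i(x_0)<0$, each $f_i$ with $i\in I(x_0)$ is affine, and the cone*

$$M:=\operatorname{cone}\{\nabla f_i(x_0):i\in I(x_0)\}+(\operatorname{span}(C-x_0))^\perp \tag{3.1}$$

*is closed;*

(c) *the weak Slater condition on $D$ if* (b) *holds with "$I(x_0)$ is finite" in place of "$M$ is closed";*

(d) **USC** *on $D$ if $I$ is a compact metric space and $i\mapsto f_i(x)$ is upper semicontinuous for each $x\in D$.*

Under **USC** on $D$, the function $F$ is finite on $D$, since the supremum defining it is attained.

**Definition 3.2.** *The system $\{C;f_i:i\in I\}$ is FM if its characteristic cone*

$$K:=\operatorname{cone}\Big(\operatorname{epi}\delta_C^*\cup\bigcup_{i\in I}\operatorname{epi}f_i^*\Big)$$

*is closed.*

The next theorem contains [10, Theorem 3.10]. That result assumes in addition that $C$ is closed, that $F$ is finite on $\mathbb{R}^n$, and that **USC** holds on all of $\operatorname{aff}C$.

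**Theorem 3.3.** *If $\{f_i:i\in I\}$ satisfies* **USC** *on $C$ and the $C$-quasi Slater condition on $\operatorname{ri}C$, then $\{C;f_i:i\in I\}$ is FM.*

*Proof.* Let $x_0\in\operatorname{ri}C$ be as in Definition 3.1(b). Moving the origin to $x_0$ leaves $M$ unchanged and, by (2.1), transforms $K$ by the linear isomorphism $(u,\alpha)\mapsto(u,\alpha-\langle u,x_0\rangle)$. So we may assume that $x_0=0$.

Then $f_i=\langle a_i,\cdot\rangle$ with $a_i:=\nabla f_i(0)$ for $i\in I(0)$, and there is $\varepsilon>0$ such that $f_i(0)\le-\varepsilon$ for all other $i$. Since $0\in\operatorname{ri}C$, the subspace $Z:=\operatorname{span}C$ has a basis $\{e_j\}$ with $\pm e_j\in C$. Define

$$B:=\bigcup_{i\in I,\ 0\le t\le1/\varepsilon}\big\{b\in Z:\ \langle b,x\rangle\le1+t f_i(x)\ \text{ for all }x\in C\big\}. \tag{3.2}$$

Taking $t=0$ shows that $0\in B$.

*Step 1: $B$ is compact.* Each $b\in B$ lies in $Z$ and satisfies $\langle b,\pm e_j\rangle\le1+|F(\pm e_j)|/\varepsilon$ for all $j$, so $B$ is bounded. Let $b_k\to b$, where $b_k\in B$ corresponds to the pair $(i_k,t_k)$. Passing to a subsequence, we have $(i_k,t_k)\to(i,t)\in I\times[0,1/\varepsilon]$. If $x\in C$ and $c>f_i(x)$, then **USC** gives $\langle b_k,x\rangle\le1+t_kc$ for all large $k$. Letting $k\to\infty$ and then $c\downarrow f_i(x)$, we get $\langle b,x\rangle\le1+tf_i(x)$. Hence $b\in B$.

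*Step 2: we have*

$$K=\{(m+\alpha b,\ \alpha):\ m\in M,\ b\in\operatorname{co}B,\ \alpha\ge0\}. \tag{3.3}$$

The right-hand side is the convex cone generated by $M\times\{0\}$ and $B\times\{1\}$. The first of these sets lies in $K$, because $(a_i,0)\in\operatorname{epi}f_i^*$ for $i\in I(0)$ and $Z^\perp\times\{0\}\subseteq\operatorname{epi}\delta_C^*$. The second lies in $K$ by Lemma 2.1.

For the reverse inclusion, it suffices to show that each generator $(u,\alpha)$ of $K$ satisfies $\alpha\ge0$ and $u\in M+\alpha B$. Let $z$ be the orthogonal projection of $u$ onto $Z$. Then $u-z\in Z^\perp\subseteq M$, and $\langle u,x\rangle=\langle z,x\rangle$ for $x\in C$. We apply (2.1) in three cases.

- Let $(u,\alpha)\in\operatorname{epi}f_i^*$ with $i\in I(0)$. Then $\alpha\ge0$ and $u=a_i\in M$.
- Let $(u,\alpha)\in\operatorname{epi}f_i^*$ with $i\notin I(0)$. Taking $x=0$ gives $\alpha\ge\varepsilon$. Dividing (2.1) by $\alpha$ then gives $z/\alpha\in B$, with $t=1/\alpha$.
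- Let $(u,\alpha)\in\operatorname{epi}\delta_C^*$. Taking $x=0$ gives $\alpha\ge0$. If $\alpha>0$, then $z/\alpha\in B$, with $t=0$. If $\alpha=0$, taking $x=\pm e_j$ gives $z=0$.

This proves (3.3).

*Step 3: $K$ is closed.* Let $(m_k+\alpha_kb_k,\alpha_k)\to(u,\alpha)$, with terms as in (3.3). By Step 1, $\operatorname{co}B$ is compact, so along a subsequence $b_k\to b\in\operatorname{co}B$. Then $m_k\to u-\alpha b$, and this limit lies in $M$ because $M$ is closed. By (3.3), $(u,\alpha)\in K$. □

*Remark 3.1.* The union in (3.2) runs over all of $I$, although Step 2 uses $t>0$ only for inactive indices. The extra points do no harm, because Lemma 2.1 places all of $B\times\{1\}$ in $K$. In return the parameter set is compact, so Step 1 needs no special treatment when inactive indices converge to an active one or when $t_k\to0$. In [10], the first situation leads to the envelope construction, and the second corresponds to the analysis of unbounded sequences of slopes.

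The Slater and weak Slater results [10, Theorem 3.6 and Corollary 3.11] now follow.

**Corollary 3.4.** *Let $\{f_i:i\in I\}$ satisfy* **USC** *on $C$, and either the Slater condition on $C$ or the weak Slater condition on $\operatorname{ri}C$. Then it satisfies the $C$-quasi Slater condition on $\operatorname{ri}C$, and hence $\{C;f_i:i\in I\}$ is FM.*

*Proof.* At a weak Slater point, $M$ is finitely generated and so closed [12, Theorem 19.1]. Suppose instead that $x\in C$ and $F(x)<0$. Pick $y\in\operatorname{ri}C$ and put $x_0:=(1-s)x+sy$, which lies in $\operatorname{ri}C$ for $0<s\le1$ [12, Theorems 6.1 and 6.2]. For small $s$ we have $F(x_0)\le(1-s)F(x)+sF(y)<0$. Thus $x_0$ is a weak Slater point with no active index. □

Formula (3.3) also shows that, given the other requirements on $x_0$, the closedness of $M$ is necessary.

**Corollary 3.5.** *Let $\{f_i:i\in I\}$ satisfy* **USC** *on $C$. Let $x_0\in\operatorname{ri}C$ be such that $\sup_{i\notin I(x_0)}f_i(x_0)<0$ and $f_i$ is affine for each $i\in I(x_0)$. Then $\{C;f_i:i\in I\}$ is FM if and only if the cone $M$ in* (3.1) *is closed.*

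*Proof.* Sufficiency is Theorem 3.3. For necessity, assume as before that $x_0=0$. The proof of (3.3) did not use the closedness of $M$, and (3.3) gives $M\times\{0\}=K\cap(\mathbb{R}^n\times\{0\})$. □

We close the section with an example in which **USC** holds on $C$ but not on $\operatorname{aff}C$.

*Example 3.1.* Let $C=[0,2]\subseteq\mathbb{R}$ and $I=[0,1]$. Put $f_0(x)=x-1$ and $f_i(x)=ix-1$ for $i>0$. The map $i\mapsto f_i(x)$ is upper semicontinuous exactly when $x\ge0$. Since $F(0)=-1$, Corollary 3.4 applies, while the **USC** hypothesis of [10, Theorems 3.6 and 3.10] fails.

## 4. Applications

Theorem 3.3 and Corollary 3.4 can replace their counterparts in the set containment and duality results of [10, Section 4]. Because $C$ is no longer required to be closed, the theorem can also be applied directly to the epigraph of the objective function, as we now show.

Let $A$ be the solution set of (1.1), and let $\mathbb{R}^{(I)}_+$ be the set of nonnegative families $(\lambda_i)_{i\in I}$ with finite support. Strong Lagrangian duality for (1.2) means that

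$$\inf_{x\in A}f(x)=\max_{\lambda\in\mathbb{R}_+^{(I)}}\ \inf_{x\in C}\Big(f(x)+\sum_{i\in I}\lambda_if_i(x)\Big). \tag{4.1}$$

In this section only, we use the asymptotic Farkas lemma (see [3] or [4, Lemma 4.2]): if $C$ is closed and $A\ne\emptyset$, then

$$\operatorname{epi}\delta_A^*=\operatorname{cl}K. \tag{4.2}$$

By Corollary 3.4, applied to $C\cap\operatorname{dom}f$, the following result contains both [10, Theorem 4.6] and [10, Theorem 4.9].

**Theorem 4.1.** *Put $\tilde C:=C\cap\operatorname{dom}f$. Let $\{f_i:i\in I\}$ satisfy* **USC** *on $\tilde C$ and the $\tilde C$-quasi Slater condition on $\operatorname{ri}\tilde C$. Then, for each $\alpha\in\mathbb{R}$,*

$$f\ge\alpha\ \text{ on }A\iff f+\sum_{i\in I}\lambda_if_i\ge\alpha\ \text{ on }C\ \text{ for some }\lambda\in\mathbb{R}_+^{(I)}, \tag{4.3}$$

*and* (4.1) *holds.*

*Proof.* The implication from right to left is clear. For the converse, let $f\ge\alpha$ on $A$, and let $x_0\in\operatorname{ri}\tilde C$ be a $\tilde C$-quasi Slater point, with associated closed cone $\tilde M$. Set

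$$E:=\{(x,r):x\in\tilde C,\ f(x)\le r\},\qquad g_i(x,r):=f_i(x),\qquad y_0:=(x_0,f(x_0)+1).$$

Then $y_0\in\operatorname{ri}E$ by [12, Lemma 7.3], and $\operatorname{span}(E-y_0)=\operatorname{span}(\tilde C-x_0)\times\mathbb{R}$. The cone (3.1) of the system $\{E;g_i:i\in I\}$ at $y_0$ is therefore $\tilde M\times\{0\}$. By Theorem 3.3, the characteristic cone $K'$ of this system is closed. Since $\delta_E^*=\delta_{\operatorname{cl}E}^*$, formula (4.2) yields $K'=\operatorname{epi}\delta_{A'}^*$, where $A'$ is the solution set of $\{\operatorname{cl}E;g_i:i\in I\}$, which contains $y_0$.

On $E\cap A'$ we have $r\ge f(x)\ge\alpha$. For any $y\in A'$, the segment $[y_0,y)$ lies in $E\cap A'$ by [12, Theorem 6.1]. Hence $\alpha-r\le0$ on all of $A'$. Since $\operatorname{epi}\delta_{A'}^*=K'$, the affine function $(x,r)\mapsto\alpha-r$ is the sum of an affine function that is nonpositive on $E$ and a finite nonnegative combination of affine minorants of the $g_i$. Thus there is $\lambda\in\mathbb{R}_+^{(I)}$ with

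$$\alpha-r\le\sum_{i\in I}\lambda_if_i(x)\quad\text{for all }(x,r)\in E.$$

Taking $r=f(x)$ gives the right-hand side of (4.3) on $\tilde C$. On $C\setminus\tilde C$ it holds because $f=+\infty$.

Finally, $v:=\inf_Af\le f(x_0)<+\infty$, and no $\lambda$ gives a value above $v$ in (4.1). If $v$ is finite, (4.3) with $\alpha=v$ provides a $\lambda$ attaining it. If $v=-\infty$, every $\lambda$ attains it. □
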